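\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\dist}{dist}

\title{Stable Gabor Phase Retrieval without Weights, Uniformly in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a signal $f$ on $\R^d$ from the modulus of its Gabor transform $V_\varphi f$. Grohs and Rathmair bounded the Lipschitz constant of this problem by the reciprocal of the Cheeger constant $h_p(f)$ of the density $|V_\varphi f|^p$. Their estimate needs a polynomially weighted norm on the measurements and an exponent $p<2$, and its constant depends on $d$. We remove these three restrictions by proving that
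$$
\inf_{|\lambda|=1}\|g-\lambda f\|_{M^p}\le C_p\,\big(1+h_p(f)^{-1}\big)\,\big\||V_\varphi f|-|V_\varphi g|\big\|_{W^{1,p}(\R^{2d})}
$$
for all $1<p<\infty$ and all $d$, with $C_p$ depending only on $p$. For $d=1$ we also prove the endpoint $p=1$. The estimate remains true with the Poincar\'e constant in place of $h_p(f)^{-1}$, and in that form both the linear dependence and the order of the derivative are optimal.

The main tool is a Hardy inequality on the nodal domains of $|V_\varphi f|-|V_\varphi g|$. At the endpoint it is replaced by a corona-type construction.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
In ptychography and in audio processing one records the modulus of the Gabor transform
$$
V_\varphi f(x,y)=\int_{\R^d}f(t)\varphi(t-x)e^{-2\pi i y\cdot t}\,dt,\qquad \varphi(t)=e^{-\pi|t|^2}.
$$
These data determine $f$ up to a unimodular factor. Since measurements carry errors, one asks for an estimate
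\begin{equation}\label{eq:stab}
d_p(f,g):=\inf_{|\lambda|=1}\|g-\lambda f\|_{M^p}\le c(f)\,\big\||V_\varphi f|-|V_\varphi g|\big\|_{\mathcal D}\qquad\text{for all }g\in M^p(\R^d).
\end{equation}
Here $M^p(\R^d)$ is the modulation space of tempered distributions with $\|f\|_{M^p}:=\|V_\varphi f\|_{L^p}<\infty$, and $\|\cdot\|_{\mathcal D}$ is a norm on the measurements.

\subsection{Stability and Connectedness}
The constant $c(f)$ cannot be bounded uniformly in $f$ \cite{CCD,AG}. If $|V_\varphi f|$ consists of two distant bumps, the sign of one of them can be changed with almost no effect on the data. Building on \cite{ADGY}, Grohs and Rathmair \cite{GR1} proved a converse: $c(f)$ is controlled by the reciprocal of a Cheeger constant, which measures how cheaply $|V_\varphi f|$ can be cut in two.

Their norm $\mathcal D$ contains the Sobolev norm of $W^{1,p}$ and, in addition, an $L^q$ norm with a polynomial weight centered at a maximum of $|V_\varphi f|$. An error far from this point is therefore charged a high power of its distance, and the right hand side of \eqref{eq:stab} may be infinite even for $g=2f$. The weight comes from an estimate for the logarithmic derivative of $|V_\varphi f|$. The same estimate excludes $p=2$, and its range shrinks towards $p=1$ as the dimension grows \cite{GR2}.

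\subsection{This Paper}
We show that the logarithmic derivative need not be estimated at all.
\begin{quote}\emph{The Cheeger constant controls Gabor phase retrieval in the unweighted norm of $W^{1,p}$, for every $1<p<\infty$, with a constant that does not depend on the dimension.}\end{quote}
For $d=1$ the same holds at $p=1$. Our result thus contains the main theorem of \cite{GR1} in its whole range.

\subsection{Implications}
\begin{itemize}
\item The estimate is invariant under time-frequency shifts, and the norm on its right hand side is finite for all $f,g\in M^p$. Noise does not have to decay at a prescribed rate.
\item The case $M^2=L^2$ is included, with explicit constants.
\item At a tensor product of univariate signals, the $L^2$ bound is that of the worst factor, however many factors there are.
\end{itemize}

\section{Summary of the Results}

\subsection{Main Results}
We use two measures of connectedness.

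\begin{definition}\label{def:const}
Let $1\le p<\infty$, $0\ne f\in M^p(\R^d)$ and $u=|V_\varphi f|$, and let $D\subset\R^{2d}$ be open and nonempty. The \emph{Cheeger constant} is
$$
h_{p,D}(f):=\inf_A\frac{\int_{\partial A\cap D}u^p}{\int_Au^p},
$$
where $A\subset D$ is open, $\partial A\cap D$ is smooth and $0<\int_Au^p\le\frac12\int_Du^p$. The \emph{Poincar\'e constant} $P_{p,D}(f)$ is the smallest $P\in[0,\infty]$ such that
\begin{equation}\label{eq:poinc}
\inf_{c\in\C}\|u(\psi-c)\|_{L^p(D)}\le P\,\|u\nabla\psi\|_{L^p(D)}\qquad\text{for all }\psi\in C_c^\infty(\R^{2d};\C).
\end{equation}
We omit $D$ when $D=\R^{2d}$.
\end{definition}

Cheeger's inequality, recalled in Appendix \ref{app}, reads
\begin{equation}\label{eq:cheeger}
P_{p,D}(f)\le 2p\,h_{p,D}(f)^{-1}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $d\ge1$, or let $p=d=1$. There is a constant $C_p$, \emph{depending only on $p$}, such that for all $f,g\in M^p(\R^d)$ with $f\ne0$,
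$$
d_p(f,g)\le C_p\,\big(1+P_p(f)\big)\,\big\||V_\varphi f|-|V_\varphi g|\big\|_{W^{1,p}(\R^{2d})}.
$$
By \eqref{eq:cheeger}, the same holds with $h_p(f)^{-1}$ in place of $P_p(f)$.
\end{theorem}

In particular, if $|V_\varphi f|$ and $|V_\varphi g|$ both lie within $W^{1,p}$-distance $\nu$ of some noisy data, then $d_p(f,g)\le2C_p(1+P_p(f))\nu$. Theorem \ref{thm:main} is the case $D=\R^{2d}$ of a local statement.

\begin{theorem}\label{thm:local}
Let $p,d,f,g$ be as in Theorem \ref{thm:main}. Let $D\subset\R^{2d}$ be any nonempty open set and $D^*:=\{z:\dist(z,D)<2\}$. Then, with $C_p$ depending only on $p$,
$$
\inf_{|\lambda|=1}\|V_\varphi g-\lambda V_\varphi f\|_{L^p(D)}\le C_p\,\big(1+P_{p,D}(f)\big)\,\big\||V_\varphi f|-|V_\varphi g|\big\|_{W^{1,p}(D^*)}.
$$
\end{theorem}

For $p=2$ an exact identity gives a more precise bound.

\begin{theorem}\label{thm:two}
Let $f,g\in L^2(\R^d)$, $f\ne0$ and $w=|V_\varphi f|-|V_\varphi g|$. Then $\|\nabla w\|_2^2\ge\pi d\|w\|_2^2$, and if $P_2(f)<\infty$,
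$$
d_2(f,g)\le3\|w\|_2+4P_2(f)\big(\|\nabla w\|_2^2-\pi d\,\|w\|_2^2\big)^{1/2}.
$$
\end{theorem}

The $L^2$ Poincar\'e inequality tensorizes, so $P_2(f_1\otimes\dots\otimes f_d)\le\max_jP_2(f_j)$. At such a signal Theorem \ref{thm:two} is uniform in $d$, and $g$ need not be a tensor product.

The last result shows that Theorem \ref{thm:main} is sharp in two respects.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $1\le p<\infty$, $0\le s\le1$ and $f_a^\pm=\varphi(\cdot-a)\pm\varphi(\cdot+a)$ with $a\ge2$. Then $P_p(f_a^+)\to\infty$ as $a\to\infty$, and for some $c_{p,s}>0$,
$$
d_p(f_a^+,f_a^-)\ge c_{p,s}\,a^{1-s}\,\big(1+P_p(f_a^+)\big)\,\big\||V_\varphi f_a^+|-|V_\varphi f_a^-|\big\|_{W^{s,p}(\R^2)}.
$$
Hence Theorem \ref{thm:main} becomes false if $1+P_p(f)$ is replaced by a function of smaller order of growth, or if $W^{1,p}$ is replaced by $W^{s,p}$ with $s<1$.
\end{proposition}

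\subsection{Comparison with Earlier Work}
Write $w=|V_\varphi f|-|V_\varphi g|$.

\subsubsection{Estimates by the Cheeger constant}
The main theorem of \cite{GR1} (Theorem 2.9 of the arXiv version) treats $d=1$, $1\le p<2$ and $q>2p/(2-p)$. It assumes that $|V_\varphi f|$ is maximal at the origin and states that
$$
d_p(f,g)\le c\,\big(1+h_p(f)^{-1}\big)\Big(\|w\|_{W^{1,p}}+\|w\|_q+\big\|(|x|+|y|)^6w\big\|_q\Big),
$$
where $c$ depends on $p$, $q$ and $\|f\|_{M^p}/\|f\|_{M^\infty}$. The strongest estimate of this kind known to us is that of \cite{GR2}. It holds for all $d$, and its constant no longer depends on $f$. It still involves $\|(1+|z|^{2d+2})w\|_q$, its constant depends on $d$, and the underlying bound for the logarithmic derivative requires $p<1+1/(2d-1)$. Theorem \ref{thm:main} keeps only the term $\|w\|_{W^{1,p}}$, allows every $p\in(1,\infty)$, and is uniform in $d$.

Two parts of \cite{GR1,GR2} are not superseded. We do not know whether the weight can be removed when $p=1$ and $d\ge2$. Also, the weighted local estimates of those papers use measurements on $D$ alone, whereas Theorem \ref{thm:local} uses $D^*$.

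\subsubsection{Other stability estimates}
Unweighted estimates on the whole time-frequency space were known at special signals. Alaifari, Pineau, Taylor and Wellershoff \cite{APTW} proved \eqref{eq:stab} with $\mathcal D=W^{1,2}(\R^2)$ for a dense set of $f$. They also showed that it fails on another dense set, so some hypothesis on $f$ is necessary. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} obtained $\mathcal D=L^2$ at finite linear combinations of Hermite functions, with a constant depending on the signal and on $d$. Their norm is weaker than ours, while our bound applies to every signal with positive Cheeger constant. Other windows, metrics and notions of connectedness are studied in \cite{GR3,Ra,FG}.

\subsection{Architecture of the Proof}
Up to a reflection, $|V_\varphi f|$ and $|V_\varphi g|$ equal $u=\gamma|F|$ and $v=\gamma|G|$, where $F,G$ are entire and $\gamma$ is a Gaussian. As in \cite{ADGY,GR1}, we want to apply the Poincar\'e inequality to $R=G/F$, so we must bound $u|R'|$. The earlier proofs use $u|R'|\le|\nabla w|+|w||\nabla\log u|$ and then separate the two factors of the last term.

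We use instead that $w$ vanishes on the boundary of each nodal domain. On $\{w>0\}$ the function $R$ maps into the unit disc and $w=u(1-|R|)$. Hence $u|R'|$ is comparable to $w$ times the hyperbolic derivative of $R$. We prove that a hyperbolic derivative is an $L^p$ Hardy weight on every open subset of $\C$ if $p>1$. Averaging over complex lines transfers this to $\C^d$ with the same constant. On $\{w<0\}$ we work with $1/\overline R$.

The Hardy inequality is false for $p=1$. There we replace $R$ by a function of bounded variation, built from piecewise constant functions at bounded hyperbolic distance from $R$. This can be done on simply connected domains of finite perimeter. To reach such domains we cut slits into the superlevel sets of $w$. The slits are short because each hole of a superlevel set contains a zero of $F$.

\subsection{Outline}
Section \ref{sec:hardy} proves the Hardy inequality and Section \ref{sec:end} its substitute for $p=1$. Section \ref{sec:gabor} deduces the results stated above. Appendix \ref{app} contains two standard facts on Poincar\'e constants.

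\subsection{Notation}
\begin{itemize}
\item We identify $(x,y)\in\R^{2d}$ with $z=x+iy\in\C^d$, and put $\|w\|_{W^{1,p}}=\|w\|_p+\|\nabla w\|_p$. Vectors carry the Euclidean norm. For holomorphic $R$ we write $R'=(\partial R/\partial z_j)_j$, so that $|\nabla R|=\sqrt2|R'|$ and $|\nabla|R||=|R'|$ almost everywhere.
\item $\D$ is the unit disc, $\T$ the unit circle, $B_r(z)$ an open ball, and $\ell$ the one-dimensional Hausdorff measure. For $\psi$ of locally bounded variation, $d|\nabla\psi|$ is its variation measure.
\item $\varrho$ is the hyperbolic distance on $\D$, normalized by
$$\cosh^2\varrho(a,b)=\frac{|1-\bar ab|^2}{(1-|a|^2)(1-|b|^2)}.$$
For holomorphic $R$ with values in $\D$ we put $\sigma_R:=|R'|/(1-|R|^2)$. This does not change when $R$ is followed by an automorphism of $\D$.
\item $C$ denotes absolute constants, and $C_p$ constants depending only on $p$.
\end{itemize}

\section{A Hardy Inequality for Holomorphic Measurements}\label{sec:hardy}

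\subsection{The Relative Phase}\label{sec:phase}
Let $F,G\not\equiv0$ be entire functions on $\C^d$ with $|F|\not\equiv|G|$, and let $\gamma>0$ be any locally Lipschitz function. Put
$$
u=\gamma|F|,\quad v=\gamma|G|,\quad w=u-v,\quad m=\max\{u,v\},\quad \Theta=\frac{G\overline F}{\max\{|F|,|G|\}^2}.
$$
The set $\{w=0\}$ has measure zero, because $|F|^2-|G|^2$ is real analytic. The function $\Theta$ is locally Lipschitz on $\{m>0\}$, and
\begin{equation}\label{eq:theta}
\Theta=G/F\ \text{ on }\{w>0\},\qquad\Theta=\overline{F/G}\ \text{ on }\{w<0\},\qquad m(1-|\Theta|)=|w|.
\end{equation}
For $d=1$ common zeros cancel, so $\Theta$ is locally Lipschitz on all of $\C$.

It is enough to show that $\Theta$ is nearly constant. The next lemma adapts the first step in the proof of \cite[Theorem 2.3]{GR2}.

\begin{lemma}\label{lem:phase}
Let $c\in\C$, and write $c=|c|\lambda$ with $|\lambda|=1$. Then
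$$\gamma|G-\lambda F|\le3|w|+2u|\Theta-c|\quad\text{almost everywhere.}$$
\end{lemma}

\begin{proof}
The quantity $u|G/F-\Theta|$ vanishes on $\{w>0\}$ and equals $(v^2-u^2)/v\le2|w|$ on $\{0<u<v\}$. Moreover $|c-\lambda|=|1-|c||\le(1-|\Theta|)+|\Theta-c|$, and $u(1-|\Theta|)\le|w|$ by \eqref{eq:theta}. Now use $|G/F-\lambda|\le|G/F-\Theta|+|\Theta-c|+|c-\lambda|$.
\end{proof}

\subsection{Hyperbolic Derivatives as Hardy Weights}
Hardy's inequality with the weight $1/\dist(\cdot,\partial\Omega)$ requires, for $p\le2$, a condition on the plane domain $\Omega$, such as simple connectivity \cite{An}. We have no such information about nodal domains, and the following inequality needs none. The idea of proving a Hardy inequality through a pointwise bound by a maximal function is taken from \cite{Ha,KM}.

\begin{theorem}\label{thm:hardy}
Let $1<p<\infty$. Let $W:\C^d\to[0,\infty)$ be locally Lipschitz and let $R:\{W>0\}\to\D$ be holomorphic. Then
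$$\|W\sigma_R\|_{L^p(\{W>0\})}\le C_p\|\nabla W\|_{L^p(\C^d)}.$$
\end{theorem}

\begin{proof}
\emph{Step 1 (The case $d=1$).} Let $q=(1+p)/2$ and $q'=q/(q-1)$, and let $\mathcal M$ be the centered Hardy--Littlewood maximal operator. Since $\mathcal M$ is bounded on $L^{p/q}(\C)$, it suffices to prove
\begin{equation}\label{eq:pointwise}
W\sigma_R\le8q'\big(\mathcal M|\nabla W|^q\big)^{1/q}\quad\text{on }\{W>0\}.
\end{equation}
We may work at the origin and assume $W(0)=1$ and $R(0)=0$. Take any finite $M>0$ with $M^q\ge\mathcal M|\nabla W|^q(0)$, and put $\rho=1/(3M)$ and $B_r=B_r(0)$. Integration along rays gives
$$
\frac1{|B_r|}\int_{B_r}|W-1|\le r\int_0^1\frac1{|B_{sr}|}\int_{B_{sr}}|\nabla W|\,ds\le rM.
$$
So the set $E=\{W<2/3\}$ satisfies $|E\cap B_r|\le\pi r^2\cdot r/\rho$. By H\"older's inequality,
$$
J(r):=\int_{E\cap B_r}|\nabla W|\le\pi r^2M\,(r/\rho)^{1/q'}.
$$
It follows that
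$$
\int_{E\cap B_\rho}\frac{|\nabla W(\zeta)|}{|\zeta|^2}=\frac{J(\rho)}{\rho^2}+2\int_0^\rho\frac{J(r)}{r^3}\,dr\le\pi M(1+2q').
$$
Let $\eta=\min\{1,(3W-1)_+\}$. The function $\eta R$, extended by zero, is locally Lipschitz on $\C$, is bounded by $1$, and equals $R$ near the origin. It satisfies $|\bar\partial(\eta R)|\le\frac32|\nabla W|\mathbf 1_E$ almost everywhere. Differentiating the Cauchy--Pompeiu formula for $\eta R$ on $B_\rho$ at the origin, we obtain
$$
|R'(0)|\le\frac1\rho+\frac1\pi\int_{B_\rho}\frac{|\bar\partial(\eta R)(\zeta)|}{|\zeta|^2}\le3M+\frac32M(1+2q')\le8q'M.
$$
This proves \eqref{eq:pointwise}.

\emph{Step 2 (Averaging over complex lines).} Write $b\cdot\xi=\sum_jb_j\xi_j$ and $\partial W=(\partial W/\partial z_j)_j$, so that $|2\partial W|=|\nabla W|$. Fix a unit vector $\xi\in\C^d$. Apply Step 1 on each complex line parallel to $\xi$ and integrate over these lines. This gives
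$$
\int_{\{W>0\}}\frac{W^p\,|R'\cdot\xi|^p}{(1-|R|^2)^p}\le C_p^p\int_{\C^d}|2\partial W\cdot\xi|^p.
$$
By unitary invariance, the mean of $|b\cdot\xi|^p$ over the unit sphere is $c_{d,p}|b|^p$ for every $b\in\C^d$. When we average over $\xi$, the factor $c_{d,p}>0$ appears on both sides and cancels.
\end{proof}

\begin{corollary}\label{cor:hardy}
In the setting of Section \ref{sec:phase}, let $1<p<\infty$ and let $\zeta\ge0$ be Lipschitz. Then
$$\|\zeta\,m\nabla\Theta\|_p\le C_p\|\nabla(\zeta w)\|_p.$$
\end{corollary}

\begin{proof}
On $\{w>0\}$, with $R=G/F$, we have $m|\nabla\Theta|=\sqrt2\,u|R'|\le2\sqrt2\,w\sigma_R$. Apply Theorem \ref{thm:hardy} to $W=\zeta w_+$. On $\{w<0\}$ exchange $F$ and $G$.
\end{proof}

\section{The Endpoint $p=1$}\label{sec:end}
Theorem \ref{thm:hardy} fails for $p=1$, as one sees from $R(z)=z$ and $W=\min\{1,(1-|z|)_+/\varepsilon\}$ with $\varepsilon\to0$. In this section we show that the conclusion of Corollary \ref{cor:hardy} survives after a correction of $\Theta$ of size $1-|\Theta|$.

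We use the notation of Section \ref{sec:phase} with $d=1$ and $\gamma\equiv1$, so that $w=|F|-|G|$. Put $\chi(z)=(1-|z|^2)_+$.

\begin{proposition}\label{prop:end}
There is a function $\Xi\in BV(\C)$ with compact support in $\D$ such that
$$
|\Xi|\le C(1-|\Theta|)\qquad\text{and}\qquad\int_\D\chi\,m\,d|\nabla(\Theta+\Xi)|\le C\|w\|_{W^{1,1}(\D)}.
$$
\end{proposition}

We construct $\Xi$ separately for the two signs of $w$. Let
$$
W=\chi w_+,\qquad\Omega=\{W>0\},\qquad R=G/F:\Omega\to\D,\qquad\kappa=|\nabla w|/w.
$$
On $\Omega$ we have $w=|F|(1-|R|)$ and $F\ne0$. This has three consequences. First,
\begin{equation}\label{eq:logder}
|F'/F|\le\kappa+2\sigma_R\quad\text{almost everywhere in }\Omega.
\end{equation}
Second, $\log W$ is superharmonic in $\Omega$, since $\log\chi$ and $\log(1-|R|)$ are. Third, for every $a\in\D$ the function
\begin{equation}\label{eq:super}
\log W+2\log\cosh\varrho(a,R)=\log\chi-\log(1+|R|)+\log\frac{|F|\,|1-\bar aR|^2}{1-|a|^2}
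\end{equation}
is superharmonic in $\Omega$, since $\log(1+|R|)$ is subharmonic and the last term is harmonic.

The function $W$ is real analytic in $\Omega$ away from the finitely many zeros of $G$. Call $t>0$ \emph{regular} if $\{W=t\}$ contains neither a zero of $G$ nor a critical point of $W$. By Sard's theorem almost every $t$ is regular. For regular $t$, the set $\{W=t\}$ is a finite union of disjoint analytic Jordan curves, each of which borders exactly one component of $\{W>t\}$. Put
$$\Lambda(t):=\ell(\{W=t\})+\int_{\{W>t\}}\kappa.$$
The coarea formula gives
\begin{equation}\label{eq:coarea}
\int_0^\infty\Lambda(t)\,dt=\int_\Omega\big(|\nabla W|+W\kappa\big)\le2\|w\|_{W^{1,1}(\D)}.
\end{equation}

\subsection{Removing the Holes}
We join the boundary curves of a superlevel set in rounds, as in Bor\r{u}vka's algorithm for minimal spanning trees. The cost of the rounds decays geometrically.

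\begin{lemma}\label{lem:slit}
Let $t$ be regular and let $E$ be a component of $\{W>t\}$. There is a connected set $\Gamma\subset\overline E$, consisting of $\partial E$ and finitely many segments, with
$$\ell(\Gamma)\le C\Big(\ell(\partial E)+\int_E\kappa\Big).$$
\end{lemma}

\begin{proof}
The bounded components of $\C\setminus\overline E$ are called holes. Each is a Jordan domain whose closure lies in $\D$.

\emph{Step 1 (Every hole contains a zero of $F$).} Suppose that $F$ has no zero in a hole $H$. Since $|G/F|<1$ on $\partial H$, the maximum principle gives $\overline H\subset\Omega$. As $\log W$ is superharmonic, $W\ge t$ in $H$. But $t$ is regular, so $W<t$ at the points of $H$ near $\partial H$. This is a contradiction.

\emph{Step 2 (The construction).} Let $\Gamma_0=\partial E$. A component $A$ of $\Gamma_k$ is called \emph{inner} if it does not contain the outer boundary curve of $E$. For such $A$ put $s_A=\dist(A,\Gamma_k\setminus A)$. We obtain $\Gamma_{k+1}$ by adding, for each inner $A$, a segment of length $s_A$ from $A$ to $\Gamma_k\setminus A$.

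The interior of this segment misses $\Gamma_k$. It cannot lie in a component of $\C\setminus\overline E$, since both endpoints would then be on the same boundary curve. Hence $\Gamma_{k+1}\subset\overline E$.

Each inner component of $\Gamma_{k+1}$ contains at least two inner components of $\Gamma_k$. So each inner component of $\Gamma_k$ contains the boundaries of at least $2^k$ holes, and after finitely many rounds we reach a connected set $\Gamma$.

\emph{Step 3 (A collar around an inner component).} Fix an inner component $A$ of $\Gamma_k$, and write $s=s_A$ and $r=s/100$. Let $\hat A$ be the union of $A$ and the holes whose boundaries lie in $A$, and let $\delta=\dist(\cdot,\hat A)$. We claim that
\begin{equation}\label{eq:collar}
\{0<\delta<s\}\subset E.
\end{equation}
Indeed, let $0<\delta(z)<s$ and let $y$ be a point of $\hat A$ nearest to $z$. Then $y\in A$, and the segment $[z,y)$ misses $\hat A\cup\Gamma_k$. If $z\notin E$, this segment lies in a component of $\C\setminus\overline E$ whose boundary curve passes through $y$. That curve is part of $A$, so the component is a hole contained in $\hat A$, which is impossible.

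Let $N_A=\{r<\delta<2r\}$ and $\eta=\min\{1,(2-\delta/r)_+\}$. By Steps 1 and 2, $\hat A$ contains at least $2^k$ zeros of $F$. Together with \eqref{eq:logder} this gives
\begin{equation}\label{eq:flux}
2\pi\,2^k\le\int\eta\,\Delta\log|F|=-\int\nabla\eta\cdot\nabla\log|F|\le\frac1r\int_{N_A}(\kappa+2\sigma_R).
\end{equation}

\emph{Step 4 (The hyperbolic derivative in the collar).} We show that
\begin{equation}\label{eq:sigma}
\int_{N_A}\sigma_R\le80\,\ell(A)+r.
\end{equation}
Suppose first that $\ell(A)\ge r/2$. For $z\in N_A$ we have $B_r(z)\subset E$ by \eqref{eq:collar}, so the Schwarz lemma gives $\sigma_R(z)\le1/r$. Since $A$ is connected, a maximal $r$-separated subset of $A$ has at most $2\ell(A)/r$ points. The discs of radius $3r$ around these points cover $N_A$. Thus $|N_A|\le18\pi r\,\ell(A)$, and \eqref{eq:sigma} follows.

Now suppose that $\ell(A)<r/2$, and fix $y\in A$. Then $\hat A$ lies in the closed disc of radius $\ell(A)$ around $y$. Hence $N_A\subset\{r<|z-y|<5r/2\}$, and by \eqref{eq:collar} the annulus $\{\ell(A)<|z-y|<s\}$ lies in $E$. Given $z\in N_A$, compose $R$ with an automorphism of $\D$ that sends $R(z)$ to $0$. Cauchy's formula on the annulus yields
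$$
\sigma_R(z)\le\frac{\ell(A)}{(r-\ell(A))^2}+\frac s{(s-5r/2)^2}\le\frac{4\ell(A)}{r^2}+\frac2s.
$$
As $|N_A|\le20r^2$, we again get \eqref{eq:sigma}.

\emph{Step 5 (Summation).} By \eqref{eq:flux} and \eqref{eq:sigma},
$$(2\pi\,2^k-2)\,\frac{s_A}{100}\le160\,\ell(A)+\int_{N_A}\kappa.$$
For fixed $k$ the sets $N_A$ are disjoint, because $\dist(A,A')\ge\max\{s_A,s_{A'}\}$ for $A\ne A'$. Therefore $X_k=\ell(\Gamma_k)+\int_E\kappa$ satisfies $X_{k+1}\le(1+C2^{-k})X_k$. The product of these factors converges, which proves the lemma.
\end{proof}

\subsection{Piecewise Constant Approximation}
We use half-open dyadic arcs $I\subset\T$, with length $|I|$ normalized by $|\T|=1$. Put
$$
Q_I=\{re^{i\theta}:e^{i\theta}\in I,\ 1-|I|\le r<1\},\qquad T_I=\{z\in Q_I:|z|<1-|I|/2\}.
$$
The sets $T_I$ partition $\D$ and have uniformly bounded hyperbolic diameter. For $z\in T_I$, the harmonic measure $\omega_z$ has density at least $1/(C|I|)$ on $I$. We also need three classical facts.
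\begin{enumerate}
\item[(a)] If $\phi$ is holomorphic in $\D$, continuous on $\overline\D$ and of bounded variation on $\T$, then $\phi'$ lies in the Hardy space $H^1$, and $\|\phi'\|_{H^1}:=\int_0^{2\pi}|\phi'(e^{i\theta})|\,d\theta$ equals this variation \cite[Theorems 3.10 and 3.11]{Du}.
\item[(b)] If a measure $\mu$ on $\D$ satisfies $\mu(Q_J)\le|J|$ for all dyadic $J$, then $\int|\psi|\,d\mu\le C\|\psi\|_{H^1}$ for all $\psi\in H^1$. This is Carleson's embedding theorem \cite[Theorem II.3.9]{Ga}.
\item[(c)] Let $L\subset\C$ be open and bounded, and let $K$ be closed with $\ell(K)<\infty$. A bounded function that is locally constant on $L\setminus K$ belongs to $BV(L)$. Its variation measure is $\ell|_K$ multiplied by the modulus of its jump \cite[Proposition 4.4]{AFP}.
\end{enumerate}
The stopping time below is a variant, for the hyperbolic metric, of those in Carleson's corona construction and in the approximation theorem of Varopoulos and Garnett; see \cite[Chapter VIII]{Ga}.

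\begin{lemma}\label{lem:approx}
Let $t$ be regular and $L_t=\{t<W<8t\}$. There is $R_t\in BV(L_t)$ with
$$|R_t-R|\le C(1-|R|)\qquad\text{and}\qquad\int_{L_t}\chi|F|\,d|\nabla R_t|\le Ct\Lambda(t).$$
\end{lemma}

\begin{proof}
\emph{Step 1 (Passing to the disc).} Let $E$ and $\Gamma$ be as in Lemma \ref{lem:slit}. Then $\Gamma$ is a finite connected plane graph. The finitely many components $U$ of $E\setminus\Gamma$ are bounded faces of this graph, so they are simply connected. A conformal map $\phi_U:\D\to U$ extends continuously to $\overline\D$, and its boundary values run once along each side of an edge that faces $U$. By (a),
\begin{equation}\label{eq:H1}
\sum_U\|\phi_U'\|_{H^1}\le2\ell(\Gamma).
\end{equation}
Fix $U$, and put $\phi=\phi_U$, $S=R\circ\phi$ and $L'=\{z\in\D:\phi(z)\in L_t\}$. Let $z\in L'$. Compose \eqref{eq:super}, for $a=S(z)$, with $\phi$. The result is superharmonic in $\D$, and continuous on $\overline\D$ because $\overline E\subset\Omega$. Its value at $z$ is less than $\log8t$. On $\T$ it is at least $\log t+2\varrho(S(z),S)-\log4$. Hence
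\begin{equation}\label{eq:bmo}
\int_\T\varrho(S(z),S)\,d\omega_z\le\tfrac12\log32\qquad(z\in L').
\end{equation}

\emph{Step 2 (Stopping time).} Call a dyadic arc $I$ \emph{active} if $T_I$ meets $L'$. In that case choose $z_I\in T_I\cap L'$ and put $a_I=S(z_I)$. By \eqref{eq:bmo} there is an absolute constant $C_0$ such that, with respect to normalized arc length,
\begin{equation}\label{eq:mean}
\int_I\varrho(a_I,S)\le C_0|I|\qquad\text{for all active }I.
\end{equation}
Select the maximal active arcs. Whenever $I$ has been selected, also select its \emph{children}, by which we mean the arcs that are maximal among the active $J\subsetneq I$ with $\varrho(a_I,a_J)>3C_0$.

For a child $J$, the triangle inequality and \eqref{eq:mean} give $\int_J\varrho(a_I,S)\ge2C_0|J|$. The children are disjoint, so by \eqref{eq:mean} their total length is at most $|I|/2$. Summing over generations, we find
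\begin{equation}\label{eq:pack}
\sum_{I\subset J,\ I\text{ selected}}|I|\le2|J|\qquad\text{for every dyadic }J.
\end{equation}

For $z\in L'\cap T_J$ put $\tilde S(z)=a_I$, where $I$ is the smallest selected arc containing $J$. Then $\varrho(a_I,a_J)\le3C_0$, since otherwise $J$ would lie in a child of $I$. Also $\varrho(a_J,S(z))\le C$ by the Schwarz--Pick lemma. Hence $\varrho(\tilde S,S)\le C$ on $L'$, which implies $|\tilde S-S|\le C(1-|S|)$.

\emph{Step 3 (The jump set).} The value $\tilde S(z)$ depends only on which selected boxes $Q_I$ contain $z$. So $\tilde S$ is locally constant off the set
$$\Sigma_U=\D\cap\bigcup_{I\text{ selected}}\partial Q_I,$$
which is relatively closed in $\D$. If $I\not\subset J$, then $\partial Q_I$ misses the interior of $Q_J$. Thus \eqref{eq:pack} gives $\ell(\Sigma_U\cap Q_J)\le C|J|$, and (b) yields
$$\ell(\phi(\Sigma_U))=\int_{\Sigma_U}|\phi'|\,d\ell\le C\|\phi'\|_{H^1}.$$

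Do this for all $E$ and $U$, and put $R_t=\tilde S\circ\phi_U^{-1}$ on $L_t\cap U$. Then $|R_t-R|\le C(1-|R|)$. Let $K$ be the union of all the sets $\Gamma$ and $\phi_U(\Sigma_U)$. It is closed, and $\ell(K)\le C\Lambda(t)$ by \eqref{eq:H1} and Lemma \ref{lem:slit}. The function $R_t$ is locally constant on $L_t\setminus K$. Since $R$ is continuous, the jumps of $R_t$ are at most $C(1-|R|)$. The claim now follows from (c) and from $\chi|F|(1-|R|)=W<8t$ on $L_t$.
\end{proof}

\subsection{Gluing the Levels}

\begin{proof}[Proof of Proposition \ref{prop:end}]
For $j\in\mathbb Z$ choose a regular $t_j\in(2^{j-1},2^j)$ at which $\Lambda$ does not exceed its mean over this interval. Then $\sum_jt_j\Lambda(t_j)\le2\int_0^\infty\Lambda$.

Let $\beta_j(s)=(1-|\log_2s-j-1|)_+$. These functions sum to $1$ on $(0,\infty)$ and satisfy $\sum_j|\beta_j'(s)|\le C/s$. The support of $\beta_j(W)$ lies in $\{2^j\le W\le2^{j+2}\}$, a compact subset of $L_{t_j}$. For $N\in\mathbb N$ put
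$$\Xi_+=\sum_{j\ge-N}\beta_j(W)\,(R_{t_j}-R).$$
This sum is finite because $W$ is bounded. So $\Xi_+$ is a $BV$ function with compact support in $\Omega$, and $|\Xi_+|\le C(1-|\Theta|)$. In $\Omega$ we have $\Theta=R$ and
$$
\nabla(\Theta+\Xi_+)=\sum_{j<-N}\beta_j(W)\nabla\Theta+\sum_{j\ge-N}\beta_j(W)\nabla R_{t_j}+\sum_{j\ge-N}(R_{t_j}-R)\,\beta_j'(W)\nabla W.
$$
Recall that $m=|F|$ and $\chi m(1-|R|)=W$ in $\Omega$. Lemma \ref{lem:approx} therefore gives
$$
\int_\Omega\chi m\,d|\nabla(\Theta+\Xi_+)|\le\int_{\{0<W<2^{1-N}\}}m|\nabla\Theta|+C\sum_jt_j\Lambda(t_j)+C\int_\Omega|\nabla W|.
$$
By \eqref{eq:coarea}, the last two terms are at most $C\|w\|_{W^{1,1}(\D)}$. The first tends to zero as $N\to\infty$, since $\Theta$ is Lipschitz on $\overline\D$. We fix $N$ so large that it is smaller than the positive number $\|w\|_{W^{1,1}(\D)}$.

Exchanging $F$ and $G$ and taking complex conjugates, we obtain a corresponding function $\Xi_-$ with compact support in $\D\cap\{w<0\}$. Put $\Xi=\Xi_++\Xi_-$. It vanishes near the null set $\{w=0\}$, so this set carries no mass of $|\nabla(\Theta+\Xi)|$. The proposition follows.
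\end{proof}

\section{Gabor Phase Retrieval}\label{sec:gabor}
From now on $\gamma(z)=e^{-\pi|z|^2/2}$. For a tempered distribution $f$, the function
$$F(z)=e^{\pi(|z|^2/2-ix\cdot y)}\,V_\varphi f(x,-y)$$
is entire \cite{Gr,GR1,GR2}. Define $G$ from $g$ in the same way. Then $|V_\varphi g-\lambda V_\varphi f|(x,-y)=\gamma(z)|G(z)-\lambda F(z)|$. The reflection $y\mapsto-y$ preserves all our norms and constants, and we suppress it.

The estimates are trivial if $g=0$. They are also trivial if $|F|\equiv|G|$, since $G$ is then a unimodular multiple of $F$. So we are in the setting of Section \ref{sec:phase}, with $u=|V_\varphi f|$ and $v=|V_\varphi g|$.

For $a\in\C^d$, the entire function
\begin{equation}\label{eq:shift}
F_a(z)=e^{-\pi\bar a\cdot z-\pi|a|^2/2}F(z+a)\qquad\text{satisfies}\qquad\gamma|F_a|=u(\cdot+a).
\end{equation}
Cauchy's estimates for $F_a$ bound $u(a)$ and $|\nabla u(a)|$ by a multiple of $\|u\|_{L^p(B_1(a))}$. Hence, for $f\in M^p$, the function $u$ vanishes at infinity and belongs to $W^{1,p}$.

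\subsection{Putting the Estimates Together}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:local}]
We may assume that $P=P_{p,D}(f)$ is finite. By Lemma \ref{lem:phase} it suffices to show that
\begin{equation}\label{eq:goal}
\inf_{c\in\C}\|u(\Theta-c)\|_{L^p(D)}\le C_p(1+P)\|w\|_{W^{1,p}(D^*)}.
\end{equation}

\emph{The case $p>1$.} By Lemma \ref{lem:ext}(i), the left hand side is at most $P\|m\nabla\Theta\|_{L^p(D)}$. Corollary \ref{cor:hardy} with $\zeta=(1-\dist(\cdot,D))_+$ now gives \eqref{eq:goal}.

\emph{The case $p=d=1$.} For $a\in\mathbb Z+i\mathbb Z$ apply Proposition \ref{prop:end} to the pair $F_a,G_a$ from \eqref{eq:shift}, whose relative phase is $\Theta(\cdot+a)$. On $\D$, the functions $\gamma^{\pm1}$ and their gradients are bounded. Translating back, we obtain $\Xi_a\in BV(\C)$ with
$$
|\Xi_a|\le C(1-|\Theta|),\qquad\int_{B_{9/10}(a)}m\,d|\nabla(\Theta+\Xi_a)|\le C\|w\|_{W^{1,1}(B_1(a))}.
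$$
In particular $m|\Xi_a|\le C|w|$ by \eqref{eq:theta}. Let $(\psi_a)$ be a smooth partition of unity with $\psi_a$ supported in $B_{9/10}(a)$ and $|\nabla\psi_a|\le C$. The function $\tilde\Theta=\Theta+\sum_a\psi_a\Xi_a$ is bounded and of locally bounded variation. It satisfies $m|\tilde\Theta-\Theta|\le C|w|$ and
$$\nabla\tilde\Theta=\sum_a\psi_a\nabla(\Theta+\Xi_a)+\sum_a\Xi_a\nabla\psi_a.$$
If $B_{9/10}(a)$ meets $\overline D$, then $B_1(a)\subset D^*$, and these discs have bounded overlap. Therefore
$$\int_{\overline D}m\,d|\nabla\tilde\Theta|\le C\|w\|_{W^{1,1}(D^*)}.$$
Lemma \ref{lem:ext}(ii), applied to $\tilde\Theta$, gives \eqref{eq:goal}.
\end{proof}

\subsection{The Hilbert Space Case}
Here the Hardy inequality can be replaced by three applications of an identity of Carlen \cite{Ca}, whose short proof we include.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\rho$ be one of $u$, $v$ and $\sqrt{uv}$. On $\{\rho>0\}$ it is smooth and $\Delta\log\rho=-2\pi d$. Test this equation with $(\rho^2-\varepsilon)_+$, which has compact support in $\{\rho>0\}$. We get $\int_{\{\rho^2>\varepsilon\}}|\nabla\rho|^2=\pi d\int(\rho^2-\varepsilon)_+$. Letting $\varepsilon\to0$ gives Carlen's identity $\|\nabla\rho\|_2^2=\pi d\|\rho\|_2^2$. For $\rho=u$ this settles the first assertion when $g=0$. For $g\ne0$ we have, almost everywhere,
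$$
|\nabla w|^2=|\nabla u|^2+|\nabla v|^2-2|\nabla\sqrt{uv}|^2+\tfrac12uv\,|\nabla\log(v/u)|^2.
$$
Integration yields
\begin{equation}\label{eq:identity}
\|\nabla w\|_2^2-\pi d\,\|w\|_2^2=\frac12\int uv\,|\nabla\log(v/u)|^2.
\end{equation}
By \eqref{eq:theta},
$$m^2|\nabla\Theta|^2=2\min\{u,v\}^2|\nabla\log(v/u)|^2\le2uv\,|\nabla\log(v/u)|^2.$$
So $\|u\nabla\Theta\|_2^2$ is at most four times the left hand side of \eqref{eq:identity}. Lemmas \ref{lem:phase} and \ref{lem:ext}(i) complete the proof.
\end{proof}

\subsection{Sharpness}
The pair $f_a^\pm$ is the standard example of an instability \cite{AG,GR1}. What we need in addition is a precise upper bound for its Poincar\'e constant. The implicit constants below depend only on $p$ and $s$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{Step 1 (Signals and measurements).} Put $\varepsilon=e^{-\pi a^2/2}$. The entire functions belonging to $f_a^+$ and $f_a^-$ are $F=\sqrt2\,\varepsilon\cosh\pi az$ and $G=\sqrt2\,\varepsilon\sinh\pi az$. Thus $w(z)=\sqrt2\,\varepsilon\gamma(z)k(az)$, where
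$$
k(z)=\frac{\cos2\pi y}{|\cosh\pi z|+|\sinh\pi z|},\qquad|k|+|\nabla k|\le Ce^{-\pi|x|}.
$$
This gives
\begin{equation}\label{eq:wa}
\|w\|_{W^{s,p}}\lesssim\varepsilon\,a^{s-1/p}
\end{equation}
for $s=0$ and $s=1$, and then for $0<s<1$ by interpolation.

Next, $f_a^--\lambda f_a^+=(1-\lambda)\varphi(\cdot-a)-(1+\lambda)\varphi(\cdot+a)$. The larger of the two coefficients has modulus at least $1$, and the Gabor transform of that term dominates on the unit disc around its center. Hence $d_p(f_a^+,f_a^-)\gtrsim1$. Theorem \ref{thm:main} and \eqref{eq:wa} now show that $P_p(f_a^+)\to\infty$. It remains to prove
\begin{equation}\label{eq:Pa}
1+P_p(f_a^+)\lesssim\varepsilon^{-1}a^{1/p-1}.
\end{equation}

\emph{Step 2 (The two half planes).} Since $|\cosh\pi az|^2=\sinh^2\pi ax+\cos^2\pi ay$, the function $u$ is comparable to
$$\tilde u(x,y)=e^{-\pi((|x|-a)^2+y^2)/2}\min\{1,\,a|x|+|\cos\pi ay|\}.$$
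For fixed $y$, the density $\tilde u^p$ on $\{x>0\}$ is a Gaussian times a log-concave function. After normalization it is therefore the image of that Gaussian under a $1$-Lipschitz map \cite{Caf}. So it satisfies an $L^p$ Poincar\'e inequality uniformly in $a$ and $y$. Moreover, a fixed share of its mass lies in $(a,a+1)$. The same is true on $\{x<0\}$ by symmetry.

Let $\psi\in C_c^\infty(\R^2)$ with $\|\tilde u\nabla\psi\|_p\le1$, and put $\psi_\pm(y)=\int_a^{a+1}\psi(\pm x,y)\,dx$. The preceding remarks give $\|\tilde u(\psi-\psi_\pm)\|_{L^p(\{\pm x>0\})}\lesssim1$. The Gaussian Poincar\'e inequality in $y$ gives constants $c_\pm$ with
\begin{equation}\label{eq:cpm}
\|e^{-\pi y^2/2}(\psi_\pm-c_\pm)\|_{L^p(\R)}\lesssim1.
\end{equation}
Consequently $\|\tilde u(\psi-c_\pm)\|_{L^p(\{\pm x>0\})}\lesssim1$.

\emph{Step 3 (Crossing the valley).} The measure of $Y=\{|y|\le1:|\cos\pi ay|\ge1/2\}$ is bounded below. For $y\in Y$ we have $1/\tilde u\lesssim\varepsilon^{-1}e^{-\pi a|x|/2}$ when $|x|\le a$, and $1/\tilde u\lesssim1$ when $a\le|x|\le a+1$. H\"older's inequality gives
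$$
|\psi_+(y)-\psi_-(y)|\le\int_{-a-1}^{a+1}|\partial_x\psi|\,dx\lesssim\varepsilon^{-1}a^{1/p-1}\|(\tilde u\,\partial_x\psi)(\cdot,y)\|_{L^p(\R)}.
$$
Integrating over $Y$ and using \eqref{eq:cpm}, we find $|c_+-c_-|\lesssim\varepsilon^{-1}a^{1/p-1}$. Together with Step 2 this proves \eqref{eq:Pa}.
\end{proof}

\appendix
\section{Poincar\'e and Cheeger Constants}\label{app}
We use the notation of Definition \ref{def:const}. The first lemma enlarges the class of test functions.

\begin{lemma}\label{lem:ext}
Suppose that $P=P_{p,D}(f)<\infty$ and that $\psi$ is bounded.
\begin{enumerate}
\item[(i)] If $\psi$ is locally Lipschitz on $\{u>0\}$, then the inequality \eqref{eq:poinc} holds for $\psi$.
\item[(ii)] If $p=1$ and $\psi\in BV_{\rm loc}(\R^{2d})$, then $\inf_c\int_Du|\psi-c|\le P\int_{\overline D}u\,d|\nabla\psi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u\in L^p$, the left hand sides are continuous under bounded almost everywhere convergence. Multiplying $\psi$ by a smooth cutoff at scale $N$ increases the right hand sides by at most $O(1/N)$. So we may assume that $\psi$ has bounded support.

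For (i), multiply $\psi$ by $\min\{1,(u/\varepsilon-1)_+\}$. This adds at most $2\|\psi\|_\infty|\nabla u|\mathbf 1_{\{\varepsilon<u<2\varepsilon\}}$ to $u|\nabla\psi|$, on a fixed bounded set. As $u$ is locally Lipschitz, this term tends to zero in $L^p$ when $\varepsilon\to0$. The product is Lipschitz with compact support, and \eqref{eq:poinc} follows for it by mollification.

For (ii), let $\theta_\varepsilon$ be a radial mollifier. Then $\int_Du|\nabla(\psi*\theta_\varepsilon)|\le\int(u\mathbf 1_D)*\theta_\varepsilon\,d|\nabla\psi|$. Since $u$ is continuous, the upper limit of the right hand side is at most $\int_{\overline D}u\,d|\nabla\psi|$.
\end{proof}

For completeness we recall Cheeger's argument \cite{Ch}; compare \cite[Appendix B]{GR1}.

\begin{proof}[Proof of \eqref{eq:cheeger}]
Let $d\mu=u^p\mathbf 1_D\,dz$ and $h=h_{p,D}(f)$. Let $\psi\in C_c^\infty$ be real valued, with $\mu$-median $c$. By Sard's theorem, for almost every $t>0$ the sets $A_t^\pm=\{z\in D:\pm(\psi(z)-c)>t\}$ are empty or admissible in the definition of $h$. The coarea formula gives
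$$
h\int|\psi-c|^p\,d\mu=h\int_0^\infty pt^{p-1}\big(\mu(A_t^+)+\mu(A_t^-)\big)\,dt\le p\int|\psi-c|^{p-1}|\nabla\psi|\,d\mu.
$$
By H\"older's inequality, $h\|\psi-c\|_{L^p(\mu)}\le p\|\nabla\psi\|_{L^p(\mu)}$. For complex $\psi$, apply this to the real and imaginary parts.
\end{proof}

\end{document}
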